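# OSCILLATION REGULARIZATION ON TREES IN SUBQUADRATIC TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oscillation regularization, introduced by Gu, Zheng and Tomasi, restores a sampled function $f$ by charging a fixed price for every local extremum:

$$\tilde g=\arg\min_g\Big\{\underbrace{\mathrm{err}(f,g)}_{\text{fit}}+\lambda\cdot\underbrace{\mathrm{osc}(g)}_{\text{number of local extrema}}\Big\}.$$

On a chain of $L$ nodes, they find $\tilde g$ in $O(VL)$ time for $V$ possible values, and in polynomial time for real values.

We lower both bounds and extend them from chains to all trees. On a tree, the exact optimum is found in $O(LV^{2/3}\log V)$ time, and also in $O(L^{3/2}\log L)$ time however many values occur. On a chain, $O(L\log V)$ time and $O(L)$ space suffice. The algorithms are deterministic, and the bounds count exact arithmetic operations. They hold for the $\ell_1$ error, for its nonconvex truncation, and more generally for piecewise linear losses with a bounded number of pieces and bounded integer slopes. On the pixel grid, by contrast, we show that the $\ell_1$ problem is NP-hard even for binary images.

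***Index Terms***— Oscillation, Regularization, Trees, Dynamic Programming, Nonconvex Losses

## 1. INTRODUCTION

Counting local extrema gives a prior that removes spurious oscillation and charges nothing for a sharp edge. The resulting objective is nonconvex, yet Gu, Zheng and Tomasi [1] minimize it exactly for one-dimensional signals. They leave higher-dimensional domains open. This paper studies how fast the minimum can be found, and on which domains.

In what follows, $f:\Omega\to\mathbb R$ is given on a connected graph $\Omega$ with $L$ nodes. The error is a sum of losses $e_u(g[u])$ over the nodes. The two losses named in [1] are

$$e_u(t)=|f[u]-t|\qquad\text{and}\qquad e_u(t)=\min\{|f[u]-t|,\,C\},\quad C>0. \tag{1}$$

### 1.1. Literature Review

On a chain, fitting few monotone pieces is a classical problem [2, 3]. A monotone or single-peaked $\ell_1$ fit takes $O(L\log L)$ time [4, 5]. For the penalized problem, [1] gives an $O(VL)$ dynamic program and, for real values, a method that solves $O(L^2)$ linear programs. Substituting Stout's prefix regressions [4] for these programs gives $O(L^2\log L)$. Runge et al. [6] handle general up and down constraints and robust losses by propagating piecewise cost functions, which they scan at every sample.

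On a tree, Agarwal, Phillips and Sadri [7] compute a least squares fit with one peak in $O(L\log^3L)$ time. Réveillard and Combes [8] treat constraints on the modes of a tree by dynamic programming over discretized values. We know of no earlier subquadratic exact algorithm on trees when the number of extrema is penalized.

On surfaces, simplification within a uniform tolerance is tractable in the discrete Morse setting [9]. Minimizing the number of extrema of a terrain whose heights lie in prescribed intervals is NP-hard [10].

We borrow several ideas. Piecewise linear messages appear in [5, 6, 11], and the partition of a tree into small clusters in [12]. Steiner trees have been used before to show that connectivity priors are hard [13].

### 1.2. The Prior on a Tree

Along a chain, every reversal of direction costs $\lambda$. Along a path in a tree, a peak may cost nothing, because a side branch can continue to rise. The price of a reversal then depends on the height at which it happens, and the problem no longer splits into independent monotone intervals. A table over nodes and values still gives the optimum, but it has quadratic size for real data. We show how to skip most of this table.

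### 1.3. Our Contributions

First, we solve the problem on every tree in time polynomially below the size of the table (Theorem 1). The main step carries a cost function across a long path, together with its side branches, in one operation. Second, on the chains of [1], we replace the factor $V$ by $\log V$ (Theorem 2). Both results cover the two losses in Equation 1. Third, we show that no polynomial time exact algorithm exists for images unless P = NP (Theorem 3).

### 1.4. Organization

Section 2 gives the definitions, the theorems and two basic lemmas. Section 3 develops the algorithms. Section 4 treats images, and Section 5 lists what remains open.

## 2. OSCILLATION REGULARIZATION

Fix a set $\partial\subseteq\Omega$ of *boundary* nodes, possibly empty.

**Definition 1** (Local Extrema). *A plateau of $g$ is a maximal connected set of nodes on which $g$ is constant. A plateau disjoint from $\partial$ is a local maximum (minimum) if $g$ is smaller (larger) at all adjacent nodes. The number of local maxima plus the number of local minima is $\mathrm{osc}(g)$.*

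For the chain $1,\dots,L$ we take $\partial=\{1,L\}$, which recovers the definition in [1].

**Definition 2** (Admissible Losses). *The losses $e_u:\mathbb R\to\mathbb R$ are admissible if each is continuous, bounded below and piecewise linear, with at most $\kappa$ pieces and integer slopes in $[-\kappa,\kappa]$. Here $\kappa$ is a fixed constant. A level is a point at which the slope of some $e_u$ rises.*

Let $X=\{x_1<\dots<x_V\}$ be the set of levels. Then $V=O(L)$, and a balanced search tree lists $X$ in $O(L\log V)$ time. We assume $V\ge2$, since otherwise a constant function is optimal. For the losses in Equation 1, $X$ is the set of values of $f$. Given $\lambda\ge0$, we minimize

$$\sum_{u\in\Omega}e_u(g[u])+\lambda\,\mathrm{osc}(g)\qquad\text{over } g\in\mathbb R^\Omega. \tag{2}$$

Arithmetic operations and comparisons on real numbers have unit cost.

**Theorem 1** (Trees). *For admissible losses on any tree with any boundary, a minimizer of Equation 2 with values in $X$ can be computed in time*

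$$O\big(L\cdot\min\{V^{2/3}\log V,\ L^{1/2}\log L\}\big).$$

**Theorem 2** (Chains). *For admissible losses on a chain, such a minimizer can be computed in $O(L\log V)$ time and $O(L)$ space.*

**Theorem 3** (Images). *Let $\Omega$ be a rectangular grid with four-neighbor adjacency, and let $\partial$ be its outer frame. Minimizing Equation 2 is NP-hard for the $\ell_1$ error, binary $f$, and an integer $\lambda$ given in the input.*

For the losses in Equation 1, the output uses only values of $f$. It is therefore also optimal over any finite alphabet that contains the data.

**Lemma 1** (Rounding). *For every $g$, one can find in $O(L\log L)$ time a nondecreasing map $\varphi:\mathbb R\to X$ that fixes $X$, such that $\varphi\circ g$ has no larger error and no more extrema than $g$.*

*Proof.* Let $\varphi$ be any nondecreasing map, and let $\Pi$ be a local maximum of $\varphi\circ g$. Take a node of $\Pi$ at which $g$ is largest. Its $g$-plateau lies in $\Pi$ and is a local maximum of $g$. The same holds for minima, so $\mathrm{osc}(\varphi\circ g)\le\mathrm{osc}(g)$.

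On each half-line outside $[x_1,x_V]$, the losses are concave and bounded below. Clamping to $[x_1,x_V]$ therefore does not increase them.

For each $i$, choose $\theta\in(x_i,x_{i+1})$. Send the values in $(x_i,\theta]$ to $x_i$ and those in $(\theta,x_{i+1})$ to $x_{i+1}$. If $\theta$ is uniform, the expected loss of each node is the linear interpolant of its loss. By concavity this is at most its original loss, so the best $\theta$ does not increase the error. Sorting and prefix sums find the best $\theta$ for every $i$. ∎

On a tree, extrema can be counted locally. Give each edge a *label*, consisting of a relation ($\le$, $=$ or $\ge$) between its end values, at most one *ascent arrow*, and at most one *descent arrow*. An ascent arrow from $u$ to $v$ is allowed if the relation implies $g[u]\le g[v]$. A descent arrow from $u$ to $v$ is allowed if it implies $g[u]\ge g[v]$. A node outside $\partial$ pays $\lambda$ if no ascent arrow leaves it, and it pays $\lambda$ if no descent arrow leaves it.

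**Lemma 2** (Labels). *On a tree, the least total payment over all labelings whose relations $g$ satisfies is $\lambda\,\mathrm{osc}(g)$. It is attained with the relation $=$ on all tied edges.*

*Proof.* Start in a local maximum and follow ascent arrows. The walk stays in the plateau and never reverses an edge, so it stops at a paying node.

Conversely, choose a target in each plateau. Take a boundary node if there is one. Failing that, take a node with a higher neighbor and draw an ascent arrow to that neighbor. Failing both, take any node. Direct the ascent arrows within the plateau toward the target. Only the targets of local maxima pay. Descent arrows are treated in the same way, independently. ∎

## 3. THE ALGORITHMS

We begin with a simple $O(VL)$ algorithm for trees and show how to cross a path in one step. Two implementations of that step prove Theorem 1. Chains are treated last.

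### 3.1. The $O(VL)$ Algorithm on a Tree

Root the tree. Replace each node with more than two children by a path of copies, joined by edges whose relation must be $=$. The copies inherit membership in $\partial$, and all but one have zero loss. This preserves $\mathrm{osc}$ and leaves $O(L)$ nodes, each with at most two children. Above the root add a dummy edge whose only label is $=$ without arrows. By Lemma 1 we keep all values in $[x_1,x_V]$.

Let $p$ be the label of the edge above $u$. Write $t\sim_p y$ if $p$ allows the value $t$ at $u$ and the value $y$ at its parent. The *message* $M_u^p(y)$ is the least cost, in losses and payments, of the subtree of $u$ given $p$ and $y$. With $w$ ranging over the children of $u$, and $\pi_u$ denoting the payment at $u$,

$$M_u^p(y)=\min_{t\sim_p y}\Big\{e_u(t)+\min_{(q_w)}\Big[\pi_u\big(p,(q_w)\big)+\sum_w M_w^{q_w}(t)\Big]\Big\}. \tag{3}$$

By Lemma 2, the optimum is the minimum of the root's message.

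The rounding of Lemma 1 preserves all relations. Hence, for $y\in X$, all values in the subtree may be taken in $X$. Prefix and suffix minima then evaluate Equation 3 on $X$ in $O(V)$ time per node.

The messages of small subtrees have much shorter descriptions. Call a function on $[x_1,x_V]$ *tame for* a node set $S$ if:

- it is continuous and piecewise linear, with integer slopes of magnitude at most $\kappa|S|$;
- at each point, its slope rises by at most the sum of the positive slope jumps of the losses $e_u$, $u\in S$, at that point.

**Lemma 3** (Few Pieces). *Tameness for $S$ is preserved by adding constants, by pointwise minima, and by prefix and suffix minima. A sum of functions tame for disjoint sets is tame for their union. A function tame for $S$ has total slope variation $O(|S|)$, and $O(1+|S|)$ pieces.*

*Proof.* Constants and sums are immediate. If $G\le F$ and $G(y)=F(y)$, then $G'(y+)\le F'(y+)$ and $G'(y-)\ge F'(y-)$. So the slope of $G$ rises at $y$ by no more than that of $F$. A pointwise minimum touches one of its arguments in this way at every point. A prefix or suffix minimum of $F$ either touches $F$ or is locally constant. These operations introduce no new slope other than $0$.

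Finally, the rises of a tame function total $O(|S|)$, and its first and last slopes are $O(|S|)$. The falls therefore total $O(|S|)$ as well. Each breakpoint changes the slope by at least $1$. ∎

Thus every message is tame for its subtree. At a node with $m$ nodes in its subtree, Equation 3 can be evaluated on the whole interval $[x_1,x_V]$ in $O(m)$ time.

### 3.2. Crossing a Path in One Step

#### 3.2.1. Clusters

Fix a positive integer $b=O(L)$. Call a node *big* if its subtree has more than $b$ nodes, and *small* otherwise. We compute the messages of all small nodes as piecewise linear functions, in $O(Lb)$ total time.

Big nodes without a big child have disjoint subtrees. Hence only $O(L/b)$ big nodes have zero or two big children, and at these we use Equation 3 directly. The other big nodes form $O(L/b)$ paths, and each such node has at most one small child. Cut the paths greedily into $O(L/b)$ *clusters*. A cluster is a subpath that, together with its small subtrees, has $O(b)$ nodes.

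Consider a cluster with path $u_1,\dots,u_r$, listed toward the root. Let $u_0$ be the big child of $u_1$, and let $u_{r+1}$ be the parent of $u_r$. Write $t_j$ for the value at $u_j$. We must compute $M_{u_r}$ from $M=M_{u_0}$. We do so on a range $D$, which is $X$ in Section 3.3 and $[x_1,x_V]$ in Section 3.4.

Let $q,p,s$ be the labels above $u_0,u_j,u_r$, with $p=s$ when $j=r$. Everything below is done for each of their $O(1)$ choices, and we suppress them in the notation. For $1\le j\le r$, define:

- $P_j(x)$, the least cost of $u_1,\dots,u_j$ and their small subtrees when $t_1=\dots=t_j=x$;
- $Q_j(y)$, the least cost of $u_{j+1},\dots,u_r$ and their small subtrees when $t_{j+1}=\dots=t_r=y$, with $Q_r=0$;
- $W_j(z)=\min\{M(x)+P_j(x):x\in D,\ x\sim_p z\}$.

Sums and minima produce $P_j$ from $P_{j-1}$, and $Q_j$ from $Q_{j+1}$. By Lemma 3 each has $O(b)$ pieces, and all are computed in $O(b^2)$ time.

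Let $Y\subseteq X$ consist of $x_1$, $x_V$, the levels of the losses in the cluster, and every $\lceil V/b\rceil$-th element of $X$. Then $|Y|=O(b)$. A *gap* is a closed interval between consecutive points of $Y$. By Lemma 3, the functions $P_j$, $Q_j$ and the cluster's small messages are concave on each gap.

Cutting the gaps at the breakpoints of $P_j$ and $Q_j$ gives the closed *$j$-cells*. Over all $j$ there are $O(b^2)$ cells. For a $j$-cell $J$ in a gap $I$, write $P_j(x)=\alpha_Jx+\gamma_J$ and $Q_j(y)=\beta_Jy+\delta_J$ on $J$. Concavity gives

$$P_j(x)\le\alpha_Jx+\gamma_J,\qquad Q_j(y)\le\beta_Jy+\delta_J\qquad\text{for all }x,y\in I. \tag{4}$$

#### 3.2.2. The Shape of an Optimal Crossing

A *run* is a maximal block of consecutive equal values.

**Lemma 4** (Runs). *Given $t_{j+1}\in D$, the message $M_{u_j}(t_{j+1})$ is attained by values $t_1,\dots,t_j\in D$ such that every run of $t_1,\dots,t_{j+1}$, except possibly the first and the last, has its value in $Y$.*

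*Proof.* Take an optimal solution with values in $D$ and the fewest runs, and fix its labels. Suppose an inner run has its value in the interior of a gap. Let this value vary in either direction until it meets an end of the gap or the value of an adjacent run. All relations along the path remain valid.

With the small subtrees reoptimized, the cost is concave on this interval, so one endpoint is also optimal. That endpoint is not the value of an adjacent run, since two runs would then merge. Hence it lies in $Y$. Repeat for each inner run. ∎

Apply the lemma with $t_{j+1}=z\in Y$. Either $t_1=\dots=t_j$, or $t_j\in Y$. Consequently $M_{u_j}(z)$ is the smaller of two numbers:

- $W_j(z)$, minimized over $q$;
- for $j\ge2$, the right side of Equation 3 with $t$ restricted to $Y$.

Given the values of $W_j$ on $Y$, we thus fill the *coarse table* $\{M_{u_j}(z):1\le j\le r,\ z\in Y\}$ in $O(b^2)$ time.

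We next pass from the coarse table to all of $D$. When $D=[x_1,x_V]$, call $(x,\alpha)$ a *critical pair* if the slope of $M$ rises at $x$, and $\alpha$ is an integer with

$$M'(x-)\le-\alpha\le M'(x+).$$

**Lemma 5** (Candidates). *For $y\in D$, the value $M_{u_r}(y)$ is the minimum of the following candidates:*

*(a) $M(y)+P_r(y)$;*

*(b) $M_{u_j}(z)+Q_j(y)$, where $z$ is the left end of a gap containing $y$;*

*(c) $W_j(z)+Q_j(y)$, where $z$ is the left end of a $j$-cell containing $y$;*

*(d) $M(x)+\alpha_Jx+\beta_Jy+\gamma_J+\delta_J$, where $x\in D$, $x\le y$, and $x$, $y$ and the $j$-cell $J$ lie in one gap.*

*In (b)–(d), $j$ is arbitrary and $p$ has the relation $t_j\le t_{j+1}$. The mirror images of (b)–(d), for the relation $\ge$, are candidates too. When $D=[x_1,x_V]$, one may require in (d) that $(x,\alpha_J)$ be critical.*

*Proof.* Candidates (a)–(c) are costs of feasible solutions. By Equation 4, candidate (d) is at least $M(x)+P_j(x)+Q_j(y)$, which is also such a cost. So no candidate is below the optimum.

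Take an optimal solution from Lemma 4 with $t_{r+1}=y$. If it has one run, (a) attains its cost. Otherwise let $j$ be the last index with $t_j\ne y$. By symmetry assume $t_j<y$, so that $p$ has the relation $\le$. Choose a $j$-cell $J$ containing $y$, and let $I$ be its gap.

If $t_j\le\min I$, then (b) attains the optimum. Otherwise $t_j$ is interior to $I$, so $t_j\notin Y$ and $t_1=\dots=t_j$. If now $t_j\le\min J$, then (c) attains the optimum. Otherwise $t_j\in J$, and (d) attains it with $x=t_j$.

Suppose this last case occurs with $D=[x_1,x_V]$. Then $t_j$ minimizes $M(x)+\alpha_Jx$ over $[\min J,y]$. Take the smallest minimizer $x$, so that $x\le t_j<y$. If $x=\min J$, then (c) attains the optimum. If not, then $M'(x-)+\alpha_J<0\le M'(x+)+\alpha_J$, so $(x,\alpha_J)$ is critical. ∎

We use two results from computational geometry.

- The lower envelope of $m$ line segments can be computed in $O(m\log m)$ time [14].
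- After $O(m\log m)$ preprocessing, the minimum of $m$ affine functions of two variables can be evaluated at any point in $O(\log m)$ time. This combines three-dimensional convex hulls [15] with planar point location [16].

As functions of $y$, candidates (b) and (c) contribute one line segment each per cell, so their envelope costs $O(b^2\log b)$. Two tasks remain: evaluating $W_j$ at the cell endpoints, and minimizing over (d). We describe both for the relation $\le$. The relation $\ge$ is symmetric. For $=$ we need only $W_j(z)=M(z)+P_j(z)$ with $z\in Y$.

### 3.3. Finite Range: $D=X$

Set $b=\lceil V^{2/3}\rceil$, and store the messages of big nodes as tables on $X$. Each gap contains $O(V^{1/3})$ levels.

*Evaluating $W_j$.* For every gap and every prefix of its levels, store the lower convex hull of the points $(x,M(x))$. This takes $O(V^{2/3})$ time per gap and $O(V^{4/3})$ in all. Start from $W_j(x_1)=M(x_1)+P_j(x_1)$. For a $j$-cell $J=[z,z']$ in the gap $I$,

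$$W_j(z')=\min\Big\{W_j(z),\ \gamma_J+\min_{x\in X\cap I,\ x\le z'}\big(M(x)+\alpha_Jx\big)\Big\}.$$

Indeed, terms with $x\in J$ are exact, and by Equation 4 the others cannot undercut $W_j(z)$. The inner minimum takes one binary search on a stored hull. The total time is $O(b^2\log V)$.

*Minimizing over (d).* For each gap, and each $q$ and $s$, preprocess the affine functions $\alpha_Jx+\beta_Jy+\gamma_J+\delta_J$ of its cells, over all $j$ and $p$. Evaluate their minimum at all $O(V^{2/3})$ pairs of levels $x\le y$ in the gap, and add $M(x)$. Over all gaps there are $O(b^2)$ functions and $O(V^{4/3})$ evaluations.

Candidate (a) and the envelope of (b) and (c) are tabulated by a scan. A cluster therefore costs $O(V^{4/3}\log V)$, and each big node outside the clusters costs $O(V)$. Including the small nodes, the time is

$$O\big(Lb+(L/b)\,V^{4/3}\log V\big)=O(LV^{2/3}\log V).$$

### 3.4. Infinite Range: $D=[x_1,x_V]$

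Set $b=\lceil\sqrt L\rceil$, and store messages as piecewise linear functions. A rise of size $d\ge1$ in the slope of $M$ gives $d+1$ critical pairs. By Lemma 3 there are therefore only $O(L)$ critical pairs. Sort them by $\alpha$ and then by $x$, and build a range-minimum tree on the numbers $M(x)+\alpha x$.

*Evaluating $W_j$.* On a $j$-cell $J=[z,z']$, the function $M(x)+\alpha_Jx$ attains its minimum at an endpoint or at a point $x$ with $(x,\alpha_J)$ critical. One range query and an evaluation at $z'$ thus give $W_j(z')$ from $W_j(z)$. The total time is $O(b^2\log L)$.

*Minimizing over (d).* For fixed $q$ and $s$, group the cells by their gap $I$ and their slope $\alpha_J=\alpha$. For $y\in I$, the best candidate of the group is $H(y)+G(y)$, where

$$H(y)=\min\{M(x)+\alpha x:\ (x,\alpha)\text{ critical},\ x\in I,\ x\le y\},$$

$$G(y)=\min_{J\text{ in the group}}\{\beta_Jy+\gamma_J+\delta_J\}.$$

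An empty minimum is $+\infty$. The function $H$ is a step function with at most one step per critical pair, and $G$ has at most one piece per cell. Each critical pair serves $O(1)$ groups. Hence all the sums $H+G$ together consist of $O(L+b^2)$ line segments, and they are built in $O((L+b^2)\log L)$ time.

Candidate (a) adds $O(L)$ segments. One lower envelope now gives $M_{u_r}$, and merging collinear pieces leaves $O(L)$ of them by Lemma 3. A cluster costs $O(L\log L)$, and each big node outside the clusters costs $O(L)$. The time is

$$O\big(Lb+(L/b)\,L\log L\big)=O(L^{3/2}\log L).$$

*Recovering the minimizer.* In both implementations we keep the computed messages and descend from the root. At a node that is not on a cluster path, Equation 3 yields its value and the labels below it.

At a cluster with prescribed $y$ and $s$, add $y$ to $Y$, recompute the coarse table while recording minimizers, and trace back from $M_{u_r}(y)$. The trace ends in an entry $W_j(z)$, whose minimizer $x$ gives $t_1=\dots=t_j=x$. The remaining labels come from the recurrence for $P_j$ at $x$.

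This repeats the cost of the forward pass. For the infinite range, Lemma 1 then moves the values into $X$. Choosing the faster implementation proves Theorem 1. ∎

### 3.5. Chains: The $O(L\log V)$ Algorithm

Give each node a sign. Require $g[l]\le g[l+1]$ when both signs are $+$, and $g[l]\ge g[l+1]$ when both are $-$. Then $\mathrm{osc}(g)$ is the least possible number of sign changes.

To see this, note that $\mathrm{osc}(g)$ counts the alternations among the nonzero differences of $g$. Each such difference shares its sign with one of its two nodes, so there are at least as many changes as alternations. Equality holds if each node takes the sign of the last nonzero difference before it, and the initial nodes take the sign of the first one. For constant $g$, take all signs equal.

Let $A_l(x)$ be the least cost of the first $l$ nodes with last sign $+$ and $g[l]\le x$. Let $B_l(x)$ be the same with sign $-$ and $g[l]\ge x$. With $A_0=B_0=0$, we obtain a variant of the recurrence in [1]:

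$$A_l(x)=\min_{t\in X,\ t\le x}\Big\{e_l(t)+\min\{A_{l-1}(t),\ \lambda+B_{l-1}(x_1)\}\Big\}. \tag{5}$$

The recurrence for $B_l$ is its mirror image, and the optimum is $\min\{A_L(x_V),B_L(x_1)\}$. We describe the update of $A$.

Store $A(x_1)$ and the *rates*

$$a_i=\frac{A(x_i)-A(x_{i+1})}{x_{i+1}-x_i},\qquad1\le i<V,$$

in a segment tree with lazy range addition and range assignment. Each tree node keeps its total width, its width-weighted sum of rates, and its least and greatest rate. In $O(\log V)$ time we can evaluate $A$, find the last maximal block of negative rates, or search for a value on a stretch where $A$ is nonincreasing. Equation 5 is carried out in three steps.

1. **Cap.** Let $c=\lambda+B_{l-1}(x_1)$. If $A(x_1)>c$, find the largest $j$ with $A(x_j)>c$, and set $A=c$ on $x_1,\dots,x_j$.
2. **Add $e_l$.** This adds a bounded integer to the rates on each of $O(1)$ ranges, and a bounded real number to $O(1)$ single rates.
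3. **Repair.** While some rate is negative, let $a_i,\dots,a_{k-1}$ be the last maximal negative block, and put $c=A(x_i)$. From $x_k$ on, $A$ is nonincreasing. Find the largest $j\ge k$ with $A(x_j)>c$, and set $A=c$ on $x_i,\dots,x_j$.

A repair leaves the prefix minimum of $A$ unchanged. When no negative rate remains, $A$ equals that prefix minimum, as Equation 5 requires. Every cap, addition and repair takes $O(\log V)$ time.

**Lemma 6.** *There are $O(L)$ repairs in total.*

*Proof.* Let $n_i=\lfloor a_i\rfloor$ and $n_0=n_V=0$, and define

$$\Psi=\sum_{i=0}^{V-1}|n_i-n_{i+1}|.$$

Initially $\Psi=0$, and adding a loss raises $\Psi$ by $O(1)$.

A repair, or a cap with $i=1$, sets $n_i,\dots,n_{j-1}$ to zero and replaces $n_j$ by some $n_j'\in[0,n_j]$. In both cases $n_{i-1}\ge0$. Afterward, the variation of the sequence from index $i-1$ to index $j$ is $n_{i-1}+n_j'$. Before a cap it was at least $n_{i-1}+n_j$, because $n_0=0$. Before a repair it was at least $n_{i-1}+n_j+2$, because $n_i\le-1$.

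The only other affected term is $|n_j-n_{j+1}|$, present when $j<V$, and it grows by at most $n_j-n_j'$. So a cap does not raise $\Psi$, and a repair lowers it by at least $2$. Since $\Psi\ge0$, the claim follows. ∎

To recover $g$, record the interval of each cap and repair, using $O(L)$ space. Suppose the trace has reached $A_l(x_v)$. Visit the repairs of step $l$ in reverse order, replacing $v$ by $i$ whenever $i<v\le j$. Set $g[l]=x_v$. Continue from $B_{l-1}(x_1)$ if the cap of step $l$ changed the entry at $x_v$, and from $A_{l-1}(x_v)$ otherwise. The trace through $B$ is symmetric, and each record is read at most once. This proves Theorem 2. ∎

## 4. IMAGES

We reduce from the rectilinear Steiner tree problem. It asks whether $n\ge2$ distinct points of $\{0,\dots,N\}^2$ can be connected by horizontal and vertical segments of total length at most an integer $k$. It is NP-complete even when $N$ and $k$ are written in unary [17]. Some shortest tree lies on the horizontal and vertical lines through the points, inside their bounding box [18]. In particular, the shortest length is an integer.

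*Proof of Theorem 3.* Put

$$\rho=10n(k+1),\qquad R=10n\rho,\qquad\lambda=\rho^2=R(k+1).$$

Scale the points by $R$. Let $f=1$ on the square of $(2\rho+1)^2$ pixels centered at each scaled point, and let $f=0$ elsewhere. Place the frame at distance $2\lambda+1$ from the box $[-\rho,RN+\rho]^2$. The image has polynomial size. We claim that its optimum is at most $\lambda+Rk$ exactly when the Steiner instance is positive.

Given a Steiner tree of length at most $k$ on the integer grid, scale it and set its pixels to $1$. The error is at most $Rk$, and the ones form a single plateau. The zeros inside each face of the scaled grid are connected, because the squares cover only its corners. Since the tree has no cycle, each face reaches the outside across grid edges that the tree does not use. The zeros on grid lines are connected to the adjacent faces. So all zeros belong to the plateau of the frame, and the cost is at most $\lambda+Rk$.

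Conversely, suppose $g$ has cost at most $\lambda+Rk<2\lambda$. By Lemma 1 we may take $g$ binary. Each square has more than $2\lambda$ pixels, so it retains a one. The plateau of that pixel cannot reach the frame, which would require changing more than $2\lambda$ pixels. It is therefore a local maximum. Since $\mathrm{osc}(g)<2$, a single plateau meets all the squares, and it has at most $Rk$ pixels outside them.

In the union of this plateau and the squares, contract each square to a node. Take a spanning tree and prune it until every leaf is a square. The result has at most $Rk+n$ edges. The degrees of the squares sum to at most $2n$, because all other nodes have degree at least two. Extend each edge that enters a square to the center of that square, adding length at most $2\rho$. This connects the scaled points with length at most

$$Rk+n+4n\rho<R(k+1).$$

The shortest tree on the original points thus has length less than $k+1$, and hence at most $k$. ∎

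## 5. CONCLUSIONS

For the $\ell_1$ error, its truncation and the other admissible losses, oscillation regularization can be solved exactly in subquadratic time on every tree and in $O(L\log V)$ time on a chain. On images the $\ell_1$ problem is NP-hard. We do not know whether the exponents $2/3$ and $3/2$ for trees can be lowered. The analysis relies on bounded integer slopes, so it does not cover squared error or arbitrary real weights.
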